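\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}
\title{\textbf{Explicit bounds on expected products and coskewness without symmetry}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the extreme values of $\E(X_1\cdots X_d)$, $d\ge3$, when the marginals are given and the dependence is not. For odd $d$ and any common marginal with a finite $d$-th moment, both extremes are given by a formula. It involves only quantile integrals, maxima over real parameters, and the minimal expected product of a one-signed part of the marginal. For even $d$, the formula gives the minimum under a continuity and a one-sided domination assumption. For odd $d$, we also evaluate the one-signed term when the marginal is centered and is log-concave, has a monotone density, or is lognormal. This yields the exact range of coskewness for three variables sharing one of these shapes. Finally, we obtain closed forms for uniform marginals on arbitrary, possibly different, intervals containing zero.
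\end{abstract}

\section{Introduction}

The mixed moment $\E(X_1\cdots X_d)$ is not determined by the marginal distributions, and its range is hard to find once $d\ge3$. Bernard, Chen, R\"uschendorf and Vanduffel \cite{BCRV} determined this range for marginals that are symmetric about zero. In that case the absolute values can be made comonotonic while the sign of the product is held fixed. Blier-Wong and Chen \cite{BC} characterized, through parity polytopes, the marginals for which such a coupling exists.\footnote{This preprint is quoted from memory. No proof below depends on it.} When it does not exist, these results give only an inequality. This already happens for the coskewness of three exponential or three lognormal variables, and \cite{BCRV} treats the lognormal case by a rearrangement algorithm.

In the first part of this paper, we remove both the symmetry and the zero mean for a common marginal $F$ with a finite $d$-th moment. Theorem~\ref{odd} gives both sharp bounds, with extremal vectors, for every such $F$ and every odd $d$. Atoms and gaps in the support are allowed. Theorem~\ref{even} treats even $d$ for continuous $F$ when one side of $F$ is at most $d-1$ times the mirror image of the other. This includes symmetric unimodal densities with any center.

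The formula contains the minimal expected product of the negative values of $F$ nearest to zero. Theorem~\ref{explicit} evaluates this term, for odd $d$, for centered log-concave, monotone and lognormal densities. Theorem~\ref{unif} concerns unequal marginals and gives both bounds for all uniform distributions on intervals containing zero. In the second part, we deduce the exact range of coskewness for a common log-concave, monotone or lognormal shape.

Section~\ref{setting} states the problem and recalls earlier results. Section~\ref{bounds} contains the bounds and their proofs, and Section~\ref{cosk} the application.

\section{Problem setting}\label{setting}

Throughout, $d\ge3$ and $k=d-1$. The variables $U,U_1,\dots,U_d$ are standard uniform, $x_\pm=\max(\pm x,0)$, and $\Pi=X_1\cdots X_d$. For marginals $F_i$ with finite $d$-th absolute moments, we study
\begin{equation}
m=\inf_{X_i\sim F_i}\E\,\Pi,\qquad M=\sup_{X_i\sim F_i}\E\,\Pi .
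\end{equation}
If $G_i$ is the distribution function of $|X_i|$, then
\begin{equation}\label{universal}
-\E\prod_{i}G_i^{-1}(U)\le m\le M\le \E\prod_{i}G_i^{-1}(U).
\end{equation}
Theorems 3.1 and 3.2 of \cite{BCRV} state that the outer inequalities are equalities when all $F_i$ are symmetric about zero. Proposition 3.3 of \cite{BCRV} gives one of the two bounds for identical uniform marginals with nonzero mean and odd $d$. Gladkov and Zimin \cite{GZ} give primal and dual solutions for three standard uniform marginals. Gvozdev and Kolesnikov \cite{GK} study a different problem, in which pairwise independence is imposed.

For nonnegative variables, we use the following result of Wang and Wang \cite{WW}; see also \cite{BJW}. It is their formula for the minimal expectation of a convex function of a sum, applied to $x\mapsto e^{-x}$.

\begin{proposition}[Wang and Wang]\label{ww}
Let $\rho:(0,\kappa)\to(0,\infty)$ be nondecreasing. Assume that $-\ln\rho(\kappa U)$ is integrable and has a positive nonincreasing density on a half-line $(z_0,\infty)$. Put $h(t)=\rho(t)\rho(\kappa-kt)^k$, and let $\theta$ be the smallest $t\in(0,\kappa/d]$ with $\int_t^{\kappa/d}\ln h\le(\kappa/d-t)\ln h(t)$. Then, minimizing over the dependence of the $U_i$,
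\begin{equation}\label{Cstar}
\kappa\min\E\prod_{i}\rho(\kappa U_i)=C^*(\kappa):=d\int_0^\theta h(t)\,dt+(\kappa-d\theta)h(\theta).
\end{equation}
\end{proposition}

We put $C^*(\kappa)=0$ for $\kappa\le0$. We write $m_d$ for the value of \eqref{Cstar} when $\kappa=1$ and $\rho(t)=t$.

\section{Lower and upper bounds}\label{bounds}

\subsection{Identical marginal distributions}

Let $F_i=F$ for all $i$, and let $X\sim F$. Put $p=\Pp(X\ge0)$ and $q=1-p$. Let $\mu_+$ be the restriction of $F$ to $[0,\infty)$, and let $\mu_-$ be the restriction of the law of $-X$ to $(0,\infty)$. For $x\ge0$ and $v>0$, define
\begin{align*}
T(x)&=\Pp(X>x), & a(v)&=\inf\{x\ge0:T(x)\le v\},\\
V(x)&=\Pp(X<-x)/k, & b(v)&=\inf\{x\ge0:V(x)\le v\}.
\end{align*}
Thus $a(v)>x$ if and only if $v<T(x)$, and $b(v)>x$ if and only if $v<V(x)$. For $0<t<p$, let
\begin{equation}\label{Delta}
D(t,s)=d\int_0^s\big[x^k-b(T(x)-t)^k\big]dx,\qquad
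\Delta(t)=\max_{0\le s\le a(t)}D(t,s).
\end{equation}
The maximum exists, because $D(t,\cdot)$ is continuous with values in $[-\infty,\infty)$. The function $\Delta$ is nonincreasing, and $0\le\Delta\le a^d$.

Next, put $\rho(t)=-F^{-1}(q-t)$ for $0<t<q$, and
\[
C(\kappa)=\kappa\min\E\prod_i\rho(\kappa U_i)\quad(0<\kappa\le q),\qquad C(\kappa)=0\quad(\kappa\le0).
\]
The minimum is attained, by weak compactness and lower semicontinuity. The function $C$ is nondecreasing. It is continuous by H\"older's inequality, since $\kappa\mapsto\rho(\kappa U)$ is continuous in $L^d$. Our bound is
\begin{equation}\label{L}
L(F)=d\int_0^\infty a(v)b(v)^k\,dv+\max_{0\le w\le p}\Big\{\int_0^w\Delta(t)\,dt-C\big(q-k(p-w)\big)\Big\}.
\end{equation}
We denote its first term, which is finite by H\"older's inequality, by $A$.

We need two lemmas. The first compares any coupling with a partial matching of positive to negative values. Partial transport on the line has been studied algorithmically in \cite{BSTK,CL}. We treat the matching by a decomposition into level sets, an idea familiar from isotonic regression \cite{BBBB}.

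\begin{lemma}[Upper estimate]\label{upper}
If $X_i\sim F$ for all $i$, then $(-1)^{d+1}\E\,\Pi\le L(F)$.
\end{lemma}

\begin{proof}
Let $G$ be the event that all $X_i$ are negative, and let $\kappa=\Pp(G)$. If $\kappa>0$, then given $G$ each $|X_i|$ is stochastically at least $\rho(\kappa U)$. Hence
\begin{equation}\label{onG}
(-1)^{d+1}\E(\Pi;G)=-\E(|\Pi|;G)\le-C(\kappa).
\end{equation}

Outside $G$, let $I=\{i:X_i\ge0\}$, and let $j=d-|I|\le k$. Put
\[
\beta_1=\frac1{k(d-j)},\qquad \beta_2=\frac{1-j\beta_1}{d}\ge0 .
\]
Then $j(d-j)\beta_1+(d-j)\beta_2=1$, and the weighted arithmetic--geometric mean inequality gives
\[
|\Pi|=\prod_{i\in I,\,l\notin I}\big(X_i|X_l|^k\big)^{\beta_1}\prod_{i\in I}\big(X_i^d\big)^{\beta_2}
\le\beta_1\sum_{i\in I,\,l\notin I}X_i|X_l|^k+\beta_2\sum_{i\in I}X_i^d .
\]
Define the measures
\[
\gamma=\frac1d\,\E\Big(\beta_1\sum_{i\in I,\,l\notin I}\delta_{(X_i,|X_l|)};G^c\Big),\qquad
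\lambda=\E\Big(\beta_2\sum_{i\in I}\delta_{X_i};G^c\Big).
\]
The first marginal of $\gamma$ is $\mu_+-\lambda$. The second is at most $\mu_-/k$ and has mass $(q-\kappa)/k$. If $w$ is the mass of $\lambda$, it follows that $\kappa=q-k(p-w)$.

Put $\omega(x)=\lambda((x,\infty))$ and $B(u)=\int_0^ub^k$. A measure of mass $u$ that is at most $\mu_-/k$ has $k$-th moment at most $B(u)$. We apply this to $\gamma((x,\infty)\times\cdot\,)$, which has mass $T(x)-\omega(x)$, and integrate over $x$. This gives
\[
\E(|\Pi|;G^c)\le\int x^d\,d\lambda+d\int xz^k\,d\gamma\le\Psi(\lambda),
\]
where
\[
\Psi(\lambda):=\int x^d\,d\lambda+d\int_0^\infty B\big(T(x)-\omega(x)\big)dx .
\]
Let $s_\lambda(t)=\inf\{x\ge0:\omega(x)\le t\}$, so that $s_\lambda\le a$. Since $A=d\int_0^\infty B(T(x))\,dx$, Fubini's theorem yields
\begin{equation}\label{layer}
\Psi(\lambda)=A+d\int_0^\infty\!\int_0^{\omega(x)}\big[x^k-b(T(x)-t)^k\big]dt\,dx=A+\int_0^wD(t,s_\lambda(t))\,dt .
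\end{equation}
Both parts of the integrand are integrable, and the identity holds for every measure $\lambda\le\mu_+$ of mass $w$. We conclude from $D\le\Delta$ and \eqref{onG}.
\end{proof}

The estimate $D\le\Delta$ optimizes each level $t$ separately. The second lemma shows that these separate choices fit together into a part of the marginal. Let $\bar w$ be the smallest maximizer in \eqref{L}, and let $s(t)$ be the largest maximizer in \eqref{Delta}.

\begin{lemma}[Compatibility of the levels]\label{levels}
On $(0,\bar w)$, the function $s$ is positive and nonincreasing, and
\begin{equation}\label{foc}
T(s(t))-V(s(t))\le t\le\Pp(X\ge s(t))-V(s(t)).
\end{equation}
The image $\lambda$ of Lebesgue measure on $(0,\bar w)$ under $s$ satisfies $\lambda\le\mu_+$. Moreover, $T(0)-\bar w\le q/k$.
\end{lemma}

\begin{proof}
If $\Delta(t)=0$ for some $t<\bar w$, then $t$ is also a maximizer in \eqref{L}, as $C$ is nondecreasing. Hence $\Delta>0$ and $s>0$ on $(0,\bar w)$.

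Let $t<t'<\bar w$, and suppose that $s(t')>s(t)$. The integrand in \eqref{Delta} is nonincreasing in $t$, so
\[
D(t,s(t'))-D(t,s(t))\ge D(t',s(t'))-D(t',s(t))\ge0 .
\]
Since $s(t')\le a(t')\le a(t)$, this contradicts the choice of $s(t)$. Thus $s$ is nonincreasing.

Write $s=s(t)$. If $T(s)-t>V(s)$, then $T(x)-t>V(s)$ for $x$ slightly larger than $s$. Such $x$ satisfy $x<a(t)$ and $b(T(x)-t)\le s<x$, so $D(t,\cdot)$ increases strictly to the right of $s$. If $\Pp(X\ge s)-t<V(s)$, then $b(T(x)-t)>s>x$ for $x$ slightly smaller than $s$, so $D(t,\cdot)$ decreases strictly to the left of $s$. Both cases contradict maximality, which proves \eqref{foc}.

For $t<t'<\bar w$, we have $V(s(t))\le V(s(t'))$. Therefore \eqref{foc} gives
\[
t'-t\le\Pp\big(s(t')\le X\le s(t)\big).
\]
For any interval $I$, the set $\{t<\bar w:s(t)\in I\}$ is thus an interval of length at most $\mu_+(I)$. This proves $\lambda\le\mu_+$.

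Finally, let $0<t<T(0)-q/k$. Then $b(T(x)-t)=0$ for small $x$, so $\Delta(t)>0$. Also $C(q-k(p-t))=0$. The expression maximized in \eqref{L} is therefore strictly increasing on this range, and $\bar w\ge T(0)-q/k$.
\end{proof}

Put $\kappa=q-k(p-\bar w)$ and $\bar v=\min(p-\bar w,q/k)$. Let $N(x)=(\mu_+-\lambda)((x,\infty))$ and $\alpha(v)=\inf\{x\ge0:N(x)\le v\}$. We define $\pi$ as the sum of the following measures on $\mathbb R^d$.
\begin{enumerate}
\item[(a)] The image of $\lambda$ under $x\mapsto(x,\dots,x)$.
\item[(b)] For each $i$, the image of Lebesgue measure on $(0,\bar v)$ under the map that puts $\alpha(v)$ in position $i$ and $-b(v)$ in all other positions.
\item[(c)] If $\kappa>0$, $\kappa$ times the law of a vector $(-\rho(\kappa U_i))_{i}$ attaining $C(\kappa)$. If $\kappa\le0$, a mass $-\kappa/k$ at the origin.
\end{enumerate}

\begin{theorem}[Odd dimension]\label{odd}
Let $d$ be odd, and let all marginals equal $F$, with $\E|X|^d<\infty$. Then
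\[
M=L(F),\qquad m=-L(\check F),
\]
where $\check F$ is the law of $-X$. The upper bound is attained by $\pi$. The lower bound is attained by the reflection of the measure $\pi$ built from $\check F$.
\end{theorem}

\begin{proof}
We first check the marginals of $\pi$. The image of Lebesgue measure on $(0,p-\bar w)$ under $\alpha$ is $\mu_+-\lambda$. By Lemma~\ref{levels}, $N(0)\le q/k$, so $\alpha$ vanishes beyond $q/k$. Hence, in each coordinate, (a), the entry $\alpha$ in (b) and the possible mass at the origin add up to $\mu_+$. The entries $-b$ supply the lowest part of $F$ of mass $k\bar v=q-\kappa_+$. Part (c) supplies the remaining negative mass.

The product is nonnegative on (a) and (b), since $k$ is even. These parts contribute
\[
\int x^d\,d\lambda+d\int_0^{\bar v}\alpha b^k=\int x^d\,d\lambda+d\int_0^\infty B(N(x))\,dx=\Psi(\lambda).
\]
As $s_\lambda=s$ almost everywhere on $(0,\bar w)$, \eqref{layer} gives $\Psi(\lambda)=A+\int_0^{\bar w}\Delta$. Part (c) contributes $-C(\kappa)$. Thus $\pi$ attains the bound of Lemma~\ref{upper}. Changing all signs gives the statement on $m$.
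\end{proof}

For even $d$, H\"older's inequality gives $M=\E X^d$, and only $m$ is in question.

\begin{theorem}[Even dimension]\label{even}
Let $d\ge4$ be even, and let all marginals equal a continuous $F$ with $\E|X|^d<\infty$. If $\mu_+\le k\mu_-$, then $m=-L(F)$. If $\mu_-\le k\mu_+$, then $m=-L(\check F)$. In both cases the bound is attained.
\end{theorem}

\begin{proof}
Changing all signs does not affect $m$, so we treat the first case. The product is now nonpositive on (b), and (c) contributes $C(\kappa)$. Only (a) has the wrong sign, and we absorb it into (b).

By continuity, $T(0)=p$, so $\kappa\ge0$ and $N(0)=\bar v$. Also, \eqref{foc} reads $T(s(t))-V(s(t))=t$. Hence $s$ is strictly decreasing, $\lambda((s(t),\infty))=t$, and $N(s(t))=V(s(t))$. So $\lambda$ is carried by $Z=\{x:N(x)=V(x)\}$.

For all but countably many $v\in(0,\bar v)$, the equations $N(x)=v$ and $V(x)=v$ have the unique solutions $\alpha(v)$ and $b(v)$. For these $v$,
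\[
\alpha(v)\in Z\iff\alpha(v)=b(v)\iff b(v)\in Z .
\]
For $\bar v<v<q/k$, we have $b(v)\notin Z$. Let $K=\{v<\bar v:\alpha(v)=b(v)\}$, and let $\xi$ be the image of Lebesgue measure on $K$ under $b$. Then $\xi=(\mu_+-\lambda)|_Z=\mu_-|_Z/k$, and therefore
\[
\lambda=\mu_+|_Z-\xi\le(k^2-1)\xi .
\]

Remove from $\pi$ part (a) and the portion of (b) with $v\in K$. For each $i$, insert two families of vectors:
\begin{itemize}
\item $x$ in position $i$ and $-x$ elsewhere, with $x$ distributed according to $\xi-\lambda/(k^2-1)$;
\item $-x$ in position $i$ and $x$ elsewhere, with $x$ distributed according to $k\lambda/(k^2-1)$.
\end{itemize}
Each coordinate again receives $\xi+\lambda$ on the positive side and $k\xi$ on the negative side. The common absolute value again has distribution $d\xi+\lambda$. All inserted products equal $-x^d$. The new measure thus has $\E\,\Pi=-\Psi(\lambda)+C(\kappa)=-L(F)$, and Lemma~\ref{upper} shows that it is optimal.
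\end{proof}

\begin{remark}
A symmetric unimodal density with any center satisfies one of the two conditions of Theorem~\ref{even}. If $p=0$, then \eqref{L} reduces to $-C(1)$. The minimum problem for nonnegative variables is thus a special case, which explains the presence of $C$.
\end{remark}

\begin{remark}
Let $d=3$, and let $F$ give mass $1/2$ to each of $-1$ and $10$, as in Remark 3.1 of \cite{BCRV}. Then $A=7.5$ and $C(\kappa)=\kappa_+$. Moreover, $\Delta=1000$ on $(0,1/4)$ and $\Delta=970$ on $(1/4,1/2)$. Hence $M=499.5$, while the upper bound in \eqref{universal} is $500.5$.
\end{remark}

\subsection{Log-concave, monotone and lognormal marginal distributions}

We now eliminate $C$. Let $F$ have mean zero and a density $f$ that is positive in the interior of its support, which is an interval. Put $\zeta=d^{1/k}$. Let $c_0>0$ be the unique solution of
\begin{equation}\label{c0}
F(-c_0)=k\,\Pp(0\le X\le\zeta c_0),
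\end{equation}
and put $w_1=T(\zeta c_0)$. By a centered lognormal law we mean the law of a positive multiple of $e^{\sigma Y-\sigma^2/2}-1$, where $Y$ is standard normal and $\sigma>0$.

\begin{lemma}[Shape near zero]\label{shape}
Let $d$ be odd. If $f$ is log-concave, nonincreasing on its support, or centered lognormal, then $r\mapsto rf(-r)$ is nondecreasing on $(0,c_0)$.
\end{lemma}

\begin{proof}
For $0<c<c_0$, we have
\begin{equation}\label{small}
F(-c)\ge k\,\Pp(0\le X\le\zeta c)>0 .
\end{equation}
So $-c$ lies in the support, and the nonincreasing case follows. In the other cases, suppose that the claim fails. Then $(\ln f)'(-c)>1/c$ for some $c<c_0$. We will use that, for nonincreasing $g\ge0$,
\begin{equation}\label{dim}
k\int_0^{\zeta c}g\ge2\int_0^{\sqrt3c}g .
\end{equation}
This is an identity for $d=3$. For $d\ge5$, it follows from $k\ge4$ and $\zeta\ge1$.

(1) \emph{$f$ is log-concave.} Rescale so that $c=1$, and put $f_0=f(-1)$. Then $f(x)\le f_0e^{x+1}$ for $x\le-1$, so $F(-1)\le f_0$. Choose $\ell\in\mathbb R$ such that $g(x)=f_0e^{-\ell(x+1)}$ and $f$ have the same integral over $[0,\zeta]$. Let $J(\ell)=k\int_0^\zeta e^{-\ell(x+1)}dx$. By \eqref{small},
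\[
f_0J(\ell)\le F(-1)\le f_0 .
\]
For $u>0$, \eqref{dim} gives $J(u)\ge J_3(u):=2e^{-u}(1-e^{-\sqrt3u})/u$. Since $J$ is decreasing and $J_3(2/3)>1.05$, we obtain $\ell>2/3$.

The function $\ln(f/g)$ is concave and vanishes at $-1$. As the two integrals over $[0,\zeta]$ agree, there is $x_0\in[0,\zeta]$ with $f\ge g$ on $(-1,x_0)$ and $f\le g$ on $(x_0,\infty)$. Hence the integral of $x(f-g)$ is nonpositive over $(-1,0)$ and over $(\zeta,\infty)$. Over $(0,\zeta)$, it equals the integral of $(x-x_0)(f-g)$, which is also nonpositive. Consequently,
\[
0=\E X\le-F(-1)+\int_{-1}^\infty xg(x)\,dx\le f_0\Big(\frac{1-\ell}{\ell^2}-J_3(\ell)\Big).
\]
The right side is negative for $\ell\ge1$. It is also negative for $2/3<\ell<1$, because $u^2J_3(u)$ increases on $(0,1)$, so that $\ell^2J_3(\ell)>4/9>1-\ell$. This is a contradiction.

(2) \emph{$X=e^{\sigma Y-\sigma^2/2}-1$.} Write $c=1-e^{-\eta}$ and $z=\eta/\sigma$. The inequality $(\ln f)'(-c)>1/c$ becomes $z/\sigma-3/2>1/(e^\eta-1)$. Since $1/(e^\eta-1)\ge1/\eta-1/2$, it implies $z(z-\sigma)>1$.

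The standard normal tail satisfies $\bar\Phi(x+u)\le\bar\Phi(x)e^{-xu-u^2/2}$ for $u\ge0$. We use this with $x=\sigma/2$, for which $\bar\Phi(x)=p$. With $\ell=\ln(1+\sqrt3c)$, we get
\[
F(-c)=\bar\Phi(z-\sigma/2)<pe^{-1/2},\qquad
\Pp(0\le X\le\sqrt3c)\ge p\big(1-e^{-(\ell+\ell^2/\sigma^2)/2}\big).
\]
As a function of $\eta$, $\ell$ is increasing and concave, with $\ell(0)=0$, $\ell(1/2)>1/2$ and $\ell(1)>0.73$. Also $\ell^2/\sigma^2>(\ell/\eta)^2$, because $z>1$. Thus $\ell+\ell^2/\sigma^2$ exceeds $1$ for $\eta\le1/2$, exceeds $0.5+0.73^2$ for $1/2\le\eta\le1$, and exceeds $0.73$ for $\eta\ge1$.

Since $2(1-e^{-0.365})>0.611>e^{-1/2}$, we obtain $F(-c)<2\,\Pp(0\le X\le\sqrt3c)$. The density decreases on $[0,\infty)$, so this contradicts \eqref{small} and \eqref{dim}.
\end{proof}

\begin{theorem}[Explicit bounds]\label{explicit}
Let $d$ be odd, and let all marginals equal $F$, with density $f$, mean zero and $\E|X|^d<\infty$.
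\begin{enumerate}
\item[(1)] If $f$ is log-concave, nonincreasing on its support, or centered lognormal, then
\[
M=A+\max_{0\le w\le w_1}\Big\{\int_0^w\Delta(t)\,dt-C^*\big(q-k(p-w)\big)\Big\},
\]
where $C^*$ is given by \eqref{Cstar} with $\rho(t)=-F^{-1}(q-t)$.
\item[(2)] If $f$ is nondecreasing on its support, or $\check F$ is centered lognormal, then
\[
M=A+\int_0^p\Delta(t)\,dt .
\]
\end{enumerate}
In each case, $\check F$ falls under (1) or (2), and $-m$ is given by the corresponding formula for $\check F$.
\end{theorem}

\begin{proof}
(1) By \eqref{c0}, $p-w_1=V(c_0)$. For $t>w_1$, we therefore have $a(t)\le\zeta c_0$ and $b(T(x)-t)\ge b(p-t)>c_0$. Hence $D(t,s)\le s(s^k-dc_0^k)\le0$ for all $s\le a(t)$, so $\Delta(t)=0$. The maximum in \eqref{L} can thus be restricted to $w\le w_1$.

For such $w$, the number $\kappa=q-k(p-w)$ is at most $\Pp(-c_0<X<0)$. If $\kappa>0$, then $-\ln\rho(\kappa U)$ lives on a half-line contained in $(-\ln c_0,\infty)$, where its density is $e^{-z}f(-e^{-z})/\kappa$. This density is nonincreasing by Lemma~\ref{shape}. The variable is integrable, because $f$ is bounded near zero. Proposition~\ref{ww} now gives $C(\kappa)=C^*(\kappa)$.

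(2) We first show that
\begin{equation}\label{nocore}
\Pp(-r\le X<0)\le\Pp(0\le X\le r)\qquad\text{for all }r>0 .
\end{equation}
For nondecreasing $f$, this is clear when $r$ is in the support. For larger $r$, it follows from $q=F(\E X)\le\E F(X)=1/2$, which is Jensen's inequality. For $X=1-e^{\sigma Y-\sigma^2/2}$, put $u=\ln(1+r)/\sigma$. Since $1/(1+r)\ge1-r$,
\[
\Pp(-r\le X<0)=\Pp\big(\tfrac\sigma2<Y\le\tfrac\sigma2+u\big)\le\Pp\big(\tfrac\sigma2-u\le Y\le\tfrac\sigma2\big)\le\Pp(0\le X\le r).
\]

By \eqref{nocore}, $T-V\le w_0:=p-q/k$ everywhere, and $w_0\ge0$. For $t>w_0$, we get $b(T(x)-t)>x$ for all $x<a(t)$, so $\Delta(t)=0$. The maximum in \eqref{L} is therefore attained at $w_0$, where the term $C$ vanishes.
\end{proof}

\subsection{Uniform marginal distributions}

Let the $F_i$ be uniform on intervals containing zero. After rescaling, changing signs and reordering, we may assume that $F_i$ is uniform on $[-q_i,1-q_i]$ with $1/2\ge q_1\ge\dots\ge q_d$. Changing the sign of $X_1$ turns the problem for $M$ into the problem for $m$, with $1-q_1$ in place of $q_1$. The next theorem therefore gives both bounds.

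\begin{theorem}[Unequal uniform marginals]\label{unif}
Let $F_i$ be uniform on $[-q_i,1-q_i]$, where $q_1\ge\dots\ge q_d\ge0$ and $q_1+q_2\le1$. Put $\tau(h)=\sum_i(q_i-h)_+$, $n(h)=\#\{i:q_i>h\}$, and
\[
h_0=\min\Big\{h\ge0:q_1+q_2+\sum_{i\ge3}(q_i-h)_+\le1\Big\}.
\]
Then the lower bound is attained, and
\begin{align*}
m={}&-\int_{h_0}^{q_1}n(h)\,h\prod_{i=2}^d\big(1-\tau(h)-\min(q_i,h)\big)\,dh\\
&-\int_0^{2h_0}\prod_{i=1}^d\max\Big(\frac r2,\,r-q_i\Big)dr+\Big(1-\sum_iq_i\Big)_+^{d+1}m_d .
\end{align*}
\end{theorem}

\begin{proof}
(1) \emph{Construction.} We shrink a cube $\prod_i[-l_i,u_i]$ of side $r=l_i+u_i$ and place mass on its corners. Call a corner odd if an odd number of its coordinates are at the lower end.

In a first phase, $h$ decreases from $q_1$ to $h_0$, with $l_i=\min(q_i,h)$ and $r=1-\tau(h)$. For each $j$ with $q_j>h$, we place mass $dh$ on the corner that has only coordinate $j$ at its lower end.

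If $h_0>0$, then $h_0\le q_3$ and $1-\tau(h_0)=2h_0$. In a second phase, $r$ then decreases from $2h_0$ to $0$, with $l_i=\min(q_i,r/2)$. We spread mass $dr$ evenly over those odd corners at which all coordinates with $q_i<r/2$ are at the upper end. There are at least three other coordinates, so each of them is at either end with probability $1/2$.

If $h_0=0$, the cube left after the first phase is $[0,\kappa]^d$, where $\kappa=1-\sum_iq_i$. We give it mass $\kappa$, distributed as a rescaled minimizer for $m_d$.

In both phases, each endpoint receives mass at the rate at which it moves. The marginals are therefore the $F_i$, and $\E\,\Pi$ equals the stated expression.

(2) \emph{The negative part is maximal.} Every cube above satisfies $l_1\ge\dots\ge l_d$ and $l_1+l_2\le r$. In the first phase, the latter holds because
\[
h+\min(q_2,h)+\tau(h)=q_1+q_2+\sum_{i\ge3}(q_i-h)_+\le1 .
\]
Hence $l_i\le u_i$ and $u_1l_i\le l_1u_i$ for $i\ge2$. It follows that the largest absolute product at an odd corner is $y=l_1\prod_{i\ge2}u_i$. Every sign pattern charged at some stage attains this maximum in the current cube and in all later ones. Indeed, a coordinate $j$ that is once put at its lower end keeps $l_j=l_1$, and in the second phase it also has $l_j=u_j$.

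The value $y$ decreases continuously from its initial value $y_0$ to zero. Fix $y\in(0,y_0)$ and a cube with this value. Let $g_i(x)=(\ln(x/u_i))_+$ for $x>0$ and $g_i(x)=(\ln(|x|/l_i))_+$ for $x<0$. An endpoint of this cube vanishes only if $F_i$ has no mass on that side. Thus, for any coupling, almost surely
\[
\big(\ln(\Pi_-/y)\big)_+\le\sum_ig_i(X_i).
\]
This is a signed version of the usual stop-loss bound for sums \cite{MN}.

Our coupling gives equality. For mass placed later, both sides vanish. Mass placed earlier lies, coordinate by coordinate, beyond a corner with absolute product $y$. Since the expectation of the right side is fixed, our coupling maximizes $\E(\ln(\Pi_-/y))_+$ for every $y<y_0$. For $y\ge y_0$, this quantity is zero for all couplings. As $\int_0^\infty(\ln(x/y))_+\,dy=x$, our coupling maximizes $\E\,\Pi_-$.

(3) \emph{The positive part is minimal.} If $\sum_iq_i\ge1$, our coupling has $\Pi_+=0$. Otherwise, under any coupling, all $X_i$ are positive on some event of probability $\kappa$, by the union bound. Given this event, each $X_i$ is stochastically at least $\kappa U$. Hence $\E\,\Pi_+\ge\kappa^{d+1}m_d$, with equality for our coupling.
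\end{proof}

\section{Application to coskewness uncertainty}\label{cosk}

Coskewness is the expected product of three standardized variables. Let $\underline S$ and $\overline S$ be its extreme values for given marginals.

\subsection{Risk bounds on coskewness}

\begin{proposition}\label{range}
Let $F_1,F_2,F_3$ have finite third absolute moments and the same standardized law $F$. Then the attainable coskewness values form the interval
\[
[\underline S,\overline S]=[-L(\check F),\,L(F)],
\]
where $L$ is taken with $d=3$. If $F$ is log-concave, has a monotone density, or is centered lognormal, both endpoints are given by Theorem~\ref{explicit}.
\end{proposition}

\begin{proof}
The endpoints are attained by Theorem~\ref{odd}. Mixtures of the two extremal laws give all values in between.
\end{proof}

The explicit case includes all gamma, Weibull, Gumbel and lognormal distributions, and all Pareto distributions with a finite third moment.

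\subsection{Exponential and lognormal marginals}

Write $W=T-V$. The integrand in \eqref{Delta} is nonnegative exactly where $W(x)\ge t$, which makes $s(t)$ easy to locate. Let $X+1$ be standard exponential.

\textbf{Maximum coskewness:} Here $p=1/e$, $a(v)=(-1-\ln v)_+$, and $b(v)=1+\ln(1-2v)$ for $v<q/2$. The function $W$ is convex on $[0,1]$ and equals $T$ on $[1,\infty)$, with $0<W(0)<W(1)=e^{-2}$. For $t\ge e^{-2}$, we have $\Delta(t)=0$. For $W(0)<t<e^{-2}$, the integrand is first negative and then nonnegative. For $t\le W(0)$, we have $a(t)>1.96$ and so $D(t,a(t))\ge a(t)^3-3a(t)>1$, while $D(t,s)\le1$ for $s\le1$. Hence $s(t)=a(t)$ whenever $\Delta(t)>0$, and
\[
\overline S=\max_{0\le w\le w_1}\Big\{\int_0^wa(t)^3dt+3\int_0^{1/e-w}a(w+v)\,b(v)^2\,dv-C^*\Big(1-\frac3e+2w\Big)\Big\}.
\]
Numerically, $\bar w\approx0.097$. The extremal vector $\pi$ then has a negative product with probability about $0.09$, although $q<2p$ would allow a product that is never negative.

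\textbf{Minimum coskewness:} For $-X$, the function $W_+$ is nonincreasing, so $N=\min(T,V)$ and $\alpha=\min(a,b)$. The functions $a$ and $b$ cross at $v_0=(1-\sqrt{1-2e^{-2}})/2$, where both equal $r_0=1+\ln(1-v_0)$. Therefore
\[
\underline S=-3\int_0^{v_0}\big(1+\ln(1-v)\big)\big(1+\ln(2v)\big)^2dv-\frac2e\int_0^{r_0}r^3\cosh r\,dr .
\]

Table~\ref{tab} lists the resulting values, together with those for the lognormal distribution. The decimals are rounded quadratures without certified error bounds, and no proof uses them.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Marginal distributions & $\underline S$ & $\overline S$ & Bounds \eqref{universal}\\
\hline
Exponential & $-1.19$ & $2.39$ & $\pm2.41$\\
$\log N(0,1)$ & $-0.98$ & $6.33$ & $\pm6.35$\\
\hline
\end{tabular}
\caption{Range of coskewness for two skewed shapes.}\label{tab}
\end{table}

For $\log N(0,1)$, the simulation in \cite{BCRV} gave $-0.97$ and $5.71$. The second figure underestimates the maximum, since the comonotonic vector already has coskewness $(e+2)\sqrt{e-1}\approx6.18$.

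\section{Conclusion}

For a common marginal in odd dimension, formula \eqref{L} gives both sharp bounds without any symmetry assumption. It is fully explicit for centered log-concave, monotone and lognormal densities. We also found the minimum in even dimension under continuity and one-sided domination, and both bounds for unequal uniform marginals containing zero. We have not obtained closed forms for general unequal marginals, for the minimum in even dimension without domination, or for the term $C$ in general.

\end{document}
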